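\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem 1}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\cN}{\mathcal N}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\FM}{\mathrm{FM}}
\newcommand{\TM}{\mathrm{TM}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{One Sampler, Three Noise Levels:\\ A Short Proof That Transition Matching Beats\\ Flow Matching on Gaussians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Flow Matching (FM) moves a sample along a mean velocity, while Transition Matching (TM) draws a random velocity with an inner flow. Kim, Saha, Sung and Park proved that, for a Gaussian target, TM has strictly smaller KL divergence than FM with the same number of outer steps. We give a shorter proof of their theorem. FM, TM and an exact sampler are one affine iteration run at three noise levels. The output mean does not depend on the noise level, and the output variance increases with it. Because the exact sampler returns the target, neither moment has to be evaluated. The proof covers every $N\ge1$ outer steps and $S\ge2$ inner steps. It also yields the rates $\mathcal O(1/N^2)$ for FM and $\mathcal O(1/(N^2S^2))$ for TM with explicit constants.
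\end{abstract}

\section{INTRODUCTION}

Flow Matching \citep{lipman,liu} generates data by taking $N$ Euler steps along a learned velocity field. Transition Matching \citep{shaul} replaces the velocity at each step by a random \emph{difference latent}, which is produced by $S$ Euler steps of a second flow. The main theorem of \citet[Thm.~1]{kim} shows that this helps: for the target $\cN(\mu,\sigma^2I_d)$ and any $S>1$, the output of TM is strictly closer to the target in KL divergence than the output of FM.

Their proof, the only one we know of, follows the moments of both samplers through time. It computes the law of the latent in closed form, finds the two means by induction, and derives three variance recursions. It then turns these into two recursions for variance ratios, which it compares.

We avoid this bookkeeping by treating the noise in the latent as a free parameter. With no noise, the sampler is FM. With the full conditional noise, it reproduces the target exactly. Hence FM has the right mean and too little variance. The inner loop of TM is itself FM, so it injects some of the conditional noise but not all of it. This places TM strictly between FM and the target.

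The contributions are the following.
\begin{itemize}
\item \textbf{A short proof of the comparison.} One formula for the output variance, read at three noise levels, gives the whole theorem. The only outside facts used are Gaussian conditioning and the Gaussian KL formula (\S\ref{sec:main}; Thm.~\ref{thm:main}).
\item \textbf{Rates with constants.} The same formula gives non-asymptotic bounds that hold jointly in $N$ and $S$ (\S\ref{sec:main}; Cor.~\ref{cor:rates}).
\end{itemize}

The reduction to an ordering of variances, and the observation that the inner loop is FM, are due to \citet{kim}. The exactness of conditional sampling is well known \citep{debortoli,zhang,shaul}. What we add is the use of that exactness in place of the moment calculations. Related work is discussed in \S\ref{app:related}.

\section{OVERVIEW OF THE TWO SAMPLERS}

Let $X_0\sim\cN(0,I_d)$ and $X_1\sim p_1$ be independent, and put
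\[
X_t=(1-t)X_0+tX_1,\qquad V=X_1-X_0,\qquad h=1/N,\qquad t_n=nh .
\]
Thus $X_{t_{n+1}}=X_{t_n}+hV$. As in \citet{kim}, every network is taken to be the exact minimizer of its training loss.

\subsection{Flow Matching (FM)}

The optimal velocity at time $t_n$ is $m_n(x)=\E[V\mid X_{t_n}=x]$. Starting from $Y_0\sim\cN(0,I_d)$, FM iterates
\begin{equation}\label{eq:fm}
Y_{n+1}=Y_n+h\,m_n(Y_n),\qquad n=0,\dots,N-1 .
\end{equation}
We write $\FM_N(p_1)$, or $p_1^{\FM}$, for the law of $Y_N$.

\subsection{Transition Matching (TM)}

The inner flow of TM is trained on the path $V_s=(1-s)V_0+sV$, where $V_0\sim\cN(0,I_d)$ is independent of $(X_0,X_1)$. Its optimal velocity is $\E[V-V_0\mid V_s,\,X_{t_n}=x]$. Given $X_{t_n}=x$, the vector $V_0$ is still standard Gaussian and independent of $V$. So this is the FM velocity for the target $p(V\mid X_{t_n}=x)$. At each outer step, TM takes $S$ Euler steps along it from fresh Gaussian noise. In other words, TM starts from $Y_0\sim\cN(0,I_d)$ and iterates
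\begin{equation}\label{eq:tm}
Y_{n+1}=Y_n+h\,\widetilde V_n,\qquad
\widetilde V_n\mid Y_0,\dots,Y_n\ \sim\ \FM_S\bigl(p(V\mid X_{t_n}=Y_n)\bigr).
\end{equation}
We write $p_1^{\TM}$ for the law of $Y_N$.

\section{UNIMODAL GAUSSIAN TARGET}\label{sec:main}

\begin{theorem}[\citealp{kim}]\label{thm:main}
Let $p_1=\cN(\mu,\sigma^2I_d)$ with $\mu\in\mathbb R^d$ and $\sigma>0$. For all $N\ge1$ and $S\ge2$, the samplers \eqref{eq:fm} and \eqref{eq:tm} satisfy
\[
\KL(p_1^{\TM}\,\|\,p_1)<\KL(p_1^{\FM}\,\|\,p_1).
\]
\end{theorem}

The proof is in \S\ref{app:main}. It adds Gaussian noise of standard deviation $\eta_n$ to the velocity in step $n$ of \eqref{eq:fm}. The steps are affine, so the output is Gaussian, its mean does not depend on $\eta$, and its variance has the form
\[
v(\eta)=\alpha^2+\sum_n b_n^2\eta_n^2 .
\]
Let $\tau_n$ be the standard deviation of $V$ given $X_{t_n}$. Then FM is $\eta=0$, the exact sampler is $\eta=\tau$, and TM has $0<\eta_n<\tau_n$. Tab.~\ref{tab:compare} shows which parts of the original argument this removes.

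\begin{table}[ht]
\centering\small
\caption{\textbf{Comparison of the Two Proofs.} Both begin with Gaussian conditioning and end with the KL formula.}\label{tab:compare}
\smallskip
\begin{tabular}{p{0.22\textwidth}p{0.42\textwidth}p{0.26\textwidth}}
\toprule
Task & \citet[\S A.1]{kim} & \S\ref{app:main}\\
\midrule
Describe a step & Closed-form conditional mean and variance, and a quadratic identity between covariances & One regression slope, and $\tau_n>0$\\[2pt]
Find the means & An induction for each sampler & Read off at $\eta=\tau$\\[2pt]
Find the variances & Recursions for FM, TM and $X_t$ & The single formula $v(\eta)$\\[2pt]
Order the variances & Contraction weights and two ratio recursions & $v$ is increasing\\
\bottomrule
\end{tabular}
\end{table}

The original proof assumes $N>1$. Ours needs no separate argument for $N=1$, where FM returns a point mass and its divergence is infinite.

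\paragraph{Convergence Rate of KL Divergence.}
The formula for $v$ also gives the rates of \citet[Cor.~1]{kim}, in explicit form.

\begin{corollary}\label{cor:rates}
In the setting of Thm.~\ref{thm:main}, let $K=(\sigma+1/\sigma)^2$ and $L=K(K+2)$. Then
\[
\KL(p_1^{\FM}\,\|\,p_1)\le\frac{dK^2}{2N^2}\quad\text{if }N\ge2K,
\qquad
\KL(p_1^{\TM}\,\|\,p_1)\le\frac{dL^2}{2N^2S^2}\quad\text{if }NS\ge2L .
\]
\end{corollary}

The proof is in \S\ref{app:rates}. The second bound applies when either $N$ or $S$ is large.

\paragraph{A Worked Example.}
Take $\sigma=1$ and $N=S=2$. The formulas of \S\ref{app:proofs} give $v(\eta)=(1+\eta_0^2+\eta_1^2)/4$ and $\tau=(1,\sqrt2)$, while TM has $\eta=(1/2,2/3)$. The variances of FM, TM and the target are $1/4<61/144<1$.

Here the inner loop retains the fractions $\eta_n^2/\tau_n^2=1/4$ and $2/9$ of the conditional variance. \citet{kim} treat this fraction as a constant $c_S$ independent of $n$, and the example shows that it can vary. Their theorem and rates remain true, and our proofs allow for the variation.

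\paragraph{Other Grids and Covariances.}
The proof of Thm.~\ref{thm:main} applies to any strictly increasing outer and inner grids from $0$ to $1$, with $h$ replaced by $t_{n+1}-t_n$. The theorem also extends to any positive definite target covariance, as \citet{kim} note in the diagonal case. Indeed, both samplers commute with rotations, they act independently on the coordinates of an eigenbasis, and KL divergence adds over independent coordinates.

\section{CONCLUSION}

For a Gaussian target, FM discards all of the conditional noise that an exact sampler would inject, and TM discards only part of it. The steps are affine, so this observation proves the KL comparison, and bounding the discarded part gives the rates. \citet{kim} also apply their Gaussian theorem to well-separated mixtures through a separate localization argument, which we neither use nor reprove.

\appendix
\section*{APPENDIX}

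\section{PROOFS OF MAIN RESULTS}\label{app:proofs}

The $d$ coordinates of $(X_0,X_1)$ are independent and share one covariance matrix. We therefore state variances per coordinate and apply Gaussian conditioning (Lem.~\ref{lem:cond}) one coordinate at a time.

\subsection{Proof of Thm.~\ref{thm:main}: Gaussian Target}\label{app:main}

\begin{theorem*}
For $p_1=\cN(\mu,\sigma^2I_d)$ with $\sigma>0$, and all $N\ge1$ and $S\ge2$, we have $\KL(p_1^{\TM}\,\|\,p_1)<\KL(p_1^{\FM}\,\|\,p_1)$.
\end{theorem*}

\begin{proof}
The pair $(X_{t_n},V)$ is an invertible linear image of $(X_0,X_1)$, so it is a nondegenerate Gaussian. Hence $p(V\mid X_{t_n}=x)=\cN(m_n(x),\tau_n^2I_d)$, where $\tau_n>0$ does not depend on $x$. The Euler map $x+h\,m_n(x)=\E[X_{t_{n+1}}\mid X_{t_n}=x]$ is affine, with slope
\[
a_n=\frac{\Cov(X_{t_n},X_{t_{n+1}})}{\Var(X_{t_n})}
=\frac{(1-t_n)(1-t_{n+1})+\sigma^2t_nt_{n+1}}{\Var(X_{t_n})} .
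\]
This slope does not involve $\mu$. It is positive unless $(t_n,t_{n+1})=(0,1)$, that is, unless $N=1$.

Let $Y_0,\xi_0,\dots,\xi_{N-1}$ be independent $\cN(0,I_d)$ vectors. For fixed noise levels $\eta\in[0,\infty)^N$, iterate
\begin{equation}\label{eq:family}
Y_{n+1}=Y_n+h\bigl(m_n(Y_n)+\eta_n\xi_n\bigr).
\end{equation}
Composing these affine steps gives $Y_N=c+\alpha Y_0+\sum_nb_n\eta_n\xi_n$. The vector $c$ and the scalars $\alpha,b_n$ do not depend on $\eta$, and we have $\alpha=\prod_na_n$ and $b_{N-1}=h>0$. Thus
\begin{equation}\label{eq:v}
Y_N\sim\cN\bigl(c,v(\eta)I_d\bigr),\qquad v(\eta)=\alpha^2+\sum_{n=0}^{N-1}b_n^2\eta_n^2 .
\end{equation}
We read this at three values of $\eta$.

\smallskip\noindent\textbf{Full noise is exact.}
For $\eta=\tau$, step $n$ of \eqref{eq:family} samples the conditional law of $X_{t_{n+1}}=X_{t_n}+hV$ given $X_{t_n}$. It therefore carries the law of $X_{t_n}$ to the law of $X_{t_{n+1}}$, and $Y_N\sim p_1$. So $c=\mu$ and $v(\tau)=\sigma^2$.

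\smallskip\noindent\textbf{Zero noise is FM.}
For $\eta=0$, \eqref{eq:family} is \eqref{eq:fm}, and $\alpha^2=v(0)<v(\tau)=\sigma^2$. The product $\alpha=\alpha(N,\sigma)$ does not involve $\mu$. So for all $N,\mu,\sigma$,
\begin{equation}\label{eq:shrink}
\FM_N\bigl(\cN(\mu,\sigma^2I_d)\bigr)=\cN\bigl(\mu,\alpha(N,\sigma)^2I_d\bigr),
\qquad 0<\alpha(N,\sigma)<\sigma\ \text{ if }N\ge2 .
\end{equation}

\smallskip\noindent\textbf{Partial noise is TM.}
Apply \eqref{eq:shrink} with $(S,m_n(x),\tau_n)$ in place of $(N,\mu,\sigma)$. It shows that the latent in \eqref{eq:tm} has conditional law $\cN(m_n(Y_n),\eta_n^2I_d)$, where $\eta_n=\alpha(S,\tau_n)$ is a constant in $(0,\tau_n)$. So TM has the law of \eqref{eq:family} with this $\eta$, and \eqref{eq:v} gives
\[
v(0)<v(\eta)<v(\tau)=\sigma^2 .
\]
The divergence $\KL(\cN(\mu,vI_d)\,\|\,p_1)$ is strictly decreasing in $v\in[0,\sigma^2]$ (Lem.~\ref{lem:kl}), which proves the theorem.
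\end{proof}

\subsection{Proof of Cor.~\ref{cor:rates}: Rates for FM and TM}\label{app:rates}

\begin{proof}
Keep the notation of \S\ref{app:main}, and define $\tau_N$ in the same way as the other $\tau_n$. In each coordinate, the map $(X_0,X_1)\mapsto(X_t,V)$ has determinant $1$, so Lem.~\ref{lem:cond} gives $\tau_n^2\Var(X_{t_n})=\sigma^2$. Since $\tau_n^2\le\Var(V)=1+\sigma^2$ and $\Var(X_{t_n})\le1+\sigma^2$, we obtain
\begin{equation}\label{eq:tau}
\tau_n^2\le1+\sigma^2,\qquad \tau_n^{-2}\le1+\sigma^{-2},\qquad (\tau_n+1/\tau_n)^2\le K+2 .
\end{equation}

\smallskip\noindent\textbf{Variance lost by FM.}
In the exact sampler, $Y_N$ is $(b_n/h)Y_{n+1}$ plus a term independent of $Y_{n+1}$. Hence $(b_n/h)^2\Var(X_{t_{n+1}})\le\sigma^2$, that is, $b_n^2\le h^2\tau_{n+1}^2$. By \eqref{eq:v} and \eqref{eq:tau},
\begin{equation}\label{eq:loss}
1-\frac{\alpha(N,\sigma)^2}{\sigma^2}
=\frac1{\sigma^2}\sum_nb_n^2\tau_n^2
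\le\frac{Nh^2(1+\sigma^2)^2}{\sigma^2}
=\frac{(\sigma+1/\sigma)^2}{N}.
\end{equation}

\smallskip\noindent\textbf{Variance lost by TM.}
Apply \eqref{eq:loss} with $(S,\tau_n)$ in place of $(N,\sigma)$. With \eqref{eq:tau}, this gives $1-\eta_n^2/\tau_n^2\le(K+2)/S$. Therefore
\[
1-\frac{v(\eta)}{\sigma^2}
=\frac1{\sigma^2}\sum_nb_n^2\tau_n^2\Bigl(1-\frac{\eta_n^2}{\tau_n^2}\Bigr)
\le\frac KN\cdot\frac{K+2}{S}=\frac{L}{NS}.
\]
Both claims now follow from the last part of Lem.~\ref{lem:kl}.
\end{proof}

\section{PRELIMINARIES: TWO GAUSSIAN FACTS}

Both facts are textbook material.

\begin{lemma}[Gaussian conditioning]\label{lem:cond}
Let $U,W$ be jointly Gaussian real variables with $\Var(U)>0$, and put $a=\Cov(U,W)/\Var(U)$. Given $U=u$, the variable $W$ is Gaussian with mean $\E W+a(u-\E U)$ and variance
\[
\Var(W)-a^2\Var(U)=\det\Sigma/\Var(U),
\]
where $\Sigma$ is the covariance matrix of $(U,W)$.
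\end{lemma}

\begin{proof}
The variable $W-aU$ is jointly Gaussian with $U$ and uncorrelated with it, hence independent of it.
\end{proof}

\begin{lemma}[Gaussian KL divergence]\label{lem:kl}
For $0\le v\le\sigma^2$ and $\varepsilon=1-v/\sigma^2$,
\[
\KL\bigl(\cN(\mu,vI_d)\,\|\,\cN(\mu,\sigma^2I_d)\bigr)
=\frac d2\bigl(-\varepsilon-\log(1-\varepsilon)\bigr)
=\frac d2\sum_{k\ge2}\frac{\varepsilon^k}{k}.
\]
This is infinite only at $v=0$ and is strictly decreasing in $v$. It is at most $d\varepsilon^2/2$ when $\varepsilon\le1/2$.
\end{lemma}

\begin{proof}
For $v>0$, take the expectation of the log density ratio. For $v=0$, the first law is singular and both sides are infinite. The series increases with $\varepsilon$ and is at most $\varepsilon^2/(2(1-\varepsilon))$.
\end{proof}

\section{RELATED WORK}\label{app:related}

\paragraph{Sampling the Conditional Law.}
Thm.~\ref{thm:main} and the orders of convergence in Cor.~\ref{cor:rates} are results of \citet{kim}. That exact conditional transitions preserve the marginals is the principle behind TM \citep{shaul}. It also underlies hierarchical rectified flow \citep[\S3.3]{zhang}, which likewise draws velocities with an inner flow.

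The closest precedent for the family \eqref{eq:family} is \citet[\S4.1]{debortoli}. They study a Gaussian target whose posterior variance is shrunk by a factor that comes from a scoring rule, and observe that the transitions keep the right mean. In TM the shrinkage comes from the inner Euler scheme, so the argument can be applied to itself. \citet[\S5.1]{backour} compare samplers that use the posterior mean, its first two moments, or the full posterior. Comparison with an idealized discrete-time process is also the method of \citet{reeves}, who use it to bound the error of diffusion samplers.

\paragraph{Variance Loss of Deterministic Steps.}
The FM statement \eqref{eq:shrink} is known in several forms. \citet{sabour} analyze deterministic DDIM on Gaussian data and find its optimal schedule. \citet[\S5.2]{liwang} write the contraction of the standard deviation as a product of cosines. \citet[Prop.~3.1]{sadrift} identify an Euler step with a conditional expectation, as we do, and compute its one-step loss from the law of total covariance. These results concern the deterministic sampler. To reach Thm.~\ref{thm:main} from them, one must still carry the inner error through the outer steps and show that TM does not overshoot the target variance. Formula \eqref{eq:v} does both, and it proves the FM statement as well.

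\end{document}
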